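# Learning Channel Decoders Within a Fraction of a Decibel of Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive noise channel of blocklength $d$ is considered, whose noise law is unknown and log-concave, with arbitrary dependence across the block. A decoder is learned from $n$ noise samples and is compared with the maximum likelihood (ML) decoder that knows the noise law. The cost of learning is measured by the factor $1+\epsilon$ in transmitted power at which the learned decoder matches the ML error probability. When the curvature of the log-density is at most $\kappa$, in units of the noise precision matrix, $\log n=O(\kappa\epsilon^{-1}\log^5(d\kappa/\epsilon))$ is shown to suffice, and a single learned decoding metric serves all codebooks of all sizes. Conversely, $\log n=\Omega((\kappa+\log d)/\epsilon)$ is shown to be necessary for $\kappa/\epsilon\le d^{1/10}$, even for one codebook known in advance. The minimax power penalty of learning is thus $\kappa/\log n$, up to factors polylogarithmic in $d$. The upper bound rests on a sharp inequality, valid for every codebook, by which extra Gaussian noise is compensated by extra power. Without any curvature bound, quasi-polynomially many samples still suffice for every code with a positive error exponent.

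## I. Introduction

A receiver that does not know the noise statistics must learn its decoder from samples. Weinberger [2] and Tsvieli and Weinberger [1] gave statistical guarantees for this problem within the class of nearest neighbor (NN) decoders with a Mahalanobis distance. This paper removes the restriction to a class. We ask how many noise samples are needed to decode as well as the ML decoder.

### A. Decoder Learning

In [1], the total error is split into approximation, generalization and optimization terms, and the last two are bounded. The approximation term does not vanish with more data. For example, NN decoding of a Gaussian codebook achieves only the Gaussian capacity, however structured the noise may be [3]. In addition, the error probability bounds in [1], [2] grow linearly with the number of codewords $m$, which is exponential in $d$ at any positive rate.

One could instead estimate the noise density and decode with the estimate. However, estimation in total variation takes $d^{\Theta(\sqrt d)}$ samples even for smooth, strongly log-concave densities [4].

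### B. Margin and the Power Penalty

Our starting point is an observation of [1]. Unlike in classification, the margin of a decoding problem can be tuned, by scaling the codebook. This suggests charging the learner in signal-to-noise ratio (SNR), which is also how codes and decoders are usually compared.

We show that for smooth log-concave noise, scaling a codebook buys a precise amount of tolerance to additional Gaussian noise, whatever the geometry of the codebook. The receiver can spend this tolerance by adding a Gaussian dither to its input. The dither erases the features of the noise law that are expensive to learn.

### C. Contributions

Sec. II formulates the problem. Sec. III states the exchange between noise and power. Sec. IV gives the sample complexity bounds, and Sec. V gives the converse. Together they show that, for a fixed excess error probability, the least number of samples that achieves a power penalty of $1+\epsilon$ satisfies
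$$
c\,\frac{\kappa+\log d}{\epsilon}\;\le\;\log n\;\le\; C\,\frac{\kappa\log^5 d}{\epsilon}\tag{1}
$$
in the range of Theorem 6. The upper bound has no approximation term and does not depend on the size, rate or minimum distance of the codebook. The results are statistical, and we do not claim an efficient learning algorithm. Sec. VI lists open problems. The proofs are in the appendices.

### D. Other Related Work

Learning for unknown discrete memoryless channels is studied in [5], and mismatched decoding is surveyed in [6]. Log-concave density estimation in general requires exponentially many samples [7].

The closest statistical work is that of Baliga [4]. It determines the sample complexity of learning a law, its score and its Gaussian-smoothed score, under bounded curvature and a uniform bound on posterior covariances. That class excludes exponential tails, and decoding is not considered there. Our Proposition 5 is an analogue of the smoothed-score result of [4] for all log-concave laws.

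Our proofs adapt several known devices.

- The monotonicity argument is in the spirit of Csikós's formula for unions of balls [8] and of Chatterjee's soft-maximum interpolation [9].
- The covering argument uses the heat-flow transport of Kim and Milman [10], Hermite truncation as in [11], and a cumulant bound of the kind used in [12].
- The converse uses the random tensor field and the convex extension step of [4], and a smooth variant of Eldan's Poisson deletions [13].

## II. Problem Formulation

### A. Notation Conventions

Logarithms are natural, $d\ge2$, and $c,C$ are positive absolute constants that may change between appearances. The Euclidean norm of a vector or a tensor is $|\cdot|$, the operator norm is $\|\cdot\|_{\rm op}$, and the $L^2(\nu)$ norm is $\|\cdot\|_\nu$. Total variation and quadratic Wasserstein distances are $\mathrm{TV}$ and $\mathsf W_2$. The vectors $W,G$ are standard Gaussian, $\varphi_t$ is the density of $\mathcal N(0,tI)$, and $Q$ is the standard normal tail function. A law is identified with its density. It is *isotropic* if it has zero mean and identity covariance.

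For a log-concave $\mu$, we write $\mu_t\triangleq\mu*\varphi_t=e^{-V_t}$. If $Z\sim\mu$ and $Z_t=Z+\sqrt tW$, then
$$
\nabla V_t(y)=\frac{y-\mathbb E[Z\mid Z_t=y]}{t},\qquad 0\preceq\nabla^2V_t(y)=\frac It-\frac{\mathrm{Cov}(Z\mid Z_t=y)}{t^2}\preceq\frac It.\tag{2}
$$

### B. Channel Model

The channel is $Y=X+Z$ on $\mathbb R^d$. The input is uniform on a codebook $\mathcal C=\{x_1,\dots,x_m\}$. The noise is independent of it, and has a density $\mu=e^{-V}$ with $V$ convex. Its covariance is $\Sigma$. The average error probability of a decoder $g$ is $p_\mu(g,\mathcal C)$, and the ML error probability is
$$
p^*_\mu(\mathcal C)=1-\frac1m\int\max_j\mu(y-x_j)\,dy .
$$

**Definition 1.** The class $\mathcal M_\kappa$ consists of the log-concave laws for which $V$ is finite and $\frac\kappa2z^T\Sigma^{-1}z-V(z)$ is convex. We write this as $\nabla^2V\preceq\kappa\Sigma^{-1}$.

Gaussian noise has $\kappa=1$, and i.i.d. logistic noise has $\kappa=\pi^2/6$. The class is invariant under invertible affine maps. Adding any independent log-concave interference with covariance at most $r\Sigma$ multiplies $\kappa$ by at most $1+r$.

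The learner receives $n$ i.i.d. noise samples and knows neither $V$ nor $\Sigma$. Our learner outputs a convex function $U$ and a covariance matrix $\Omega$. For any codebook, these define the *dithered NN decoder*
$$
\hat g(y)\in\arg\min_j\,U\big(y+\Omega^{1/2}W-x_j\big),\tag{3}
$$
where $W$ is drawn by the receiver. Its error probability is averaged over $W$.

## III. Exchanging Noise for Power

**Theorem 2.** Let $\mu=e^{-V}$ with $0\preceq\nabla^2V\preceq\beta I$. Then, for every codebook $\mathcal C$ and every $s\ge0$,
$$
p^*_{\mu*\varphi_s}\big(\sqrt{1+\beta s}\;\mathcal C\big)\le p^*_\mu(\mathcal C).
$$

For $\mu=\mathcal N(0,I/\beta)$, equality holds for every codebook, so the factor $1+\beta s$ is optimal. For other noise laws, the two channels generally cannot simulate one another. The theorem compares their error probabilities nonetheless.

*Proof outline.* We let the noise diffuse while the codebook expands. Both processes change the probability of correct decoding through pairs of competing codewords, and with the same weights. For each pair, convexity and the curvature bound show that the gain from expansion covers the loss from diffusion. No union bound is taken, so $m$ never appears.

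## IV. Sample Complexity Bounds

**Theorem 3.** Let $\kappa\ge1$, $\epsilon\in(0,1]$, $\eta\in(0,\frac12]$, and
$$
n\ge\exp\Big(C\,\frac\kappa\epsilon\,\log^5\frac{d\kappa}{\epsilon\eta}\Big).
$$
There is a learner such that for every $\mu\in\mathcal M_\kappa$, with probability at least $1-\eta$, the decoder (3) satisfies
$$
p_\mu\big(\hat g,\sqrt{1+\epsilon}\;\mathcal C\big)\le p^*_\mu(\mathcal C)+\eta
$$
simultaneously for all codebooks $\mathcal C$.

Theorem 6 shows that the curvature bound cannot be dropped from Theorem 3. It can be dropped for codes whose ML error probability is exponentially small.

**Theorem 4.** Let $\epsilon\in(0,1]$, $\eta\in(0,\frac12]$, $d\ge C\epsilon^{-2}\log(1/\eta)$, and $n\ge\exp\big(C\epsilon^{-2}\log^8\frac d{\epsilon\eta}\big)$. There is a learner such that for every log-concave density $\mu$, with probability at least $1-\eta$, the decoder (3) satisfies
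$$
p_\mu\big(\hat g,\sqrt{1+\epsilon}\;\mathcal C\big)\le e^{3\epsilon d}\,p^*_\mu(\mathcal C)+\eta
$$
simultaneously for all codebooks $\mathcal C$.

For example, let the noise be uniform on an unknown convex body. Then every packing of that body, once expanded by a fixed factor above one, can be decoded from quasi-polynomially many samples.

*Proof outline.* Both theorems compare the original channel with a dithered one, and then apply the next proposition. The linear dependence on $1/s$ in its exponent is what allows the two sides of (1) to match.

**Proposition 5.** Let $s\in(0,1]$, $\eta\in(0,\frac12]$ and $n\ge\exp\big(Cs^{-1}\log^5\frac d{s\eta}\big)$. From $n$ samples of any log-concave density $\mu$, one can find a matrix $\hat\Sigma$ and a log-concave density $q$ such that, with probability at least $1-\eta$,
$$
\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad \mathrm{TV}\big(\mu*\mathcal N(0,s\hat\Sigma),\,q\big)\le\eta .
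$$

*Comparison to [1].* The optimized bound in [1] is $m-1$ times the best hinge loss in the Mahalanobis class, plus $\tilde O(m/\sqrt n)$. It holds for all sub-Gaussian noise, but at rate $R$ it is informative only for $n\gtrsim e^{2Rd}$. Theorem 3 assumes log-concavity and bounded curvature instead. Its benchmark is the ML error probability, and its sample size does not depend on $R$.

*Choice of the training SNR.* The learner trains on noise that is slightly stronger than the channel noise, with a dither covariance of $\frac{\epsilon}{2\kappa}\hat\Sigma$. In terms of $n$, the relative dither power is $1/\log n$, up to polylogarithmic factors. This choice does not depend on the codebook or its rate.

## V. A Lower Bound

**Theorem 6.** There are absolute constants $c,\kappa_0,\epsilon_0,d_0>0$ with the following property. Let $d\ge d_0$, $\kappa\ge\kappa_0$, $0<\epsilon\le\epsilon_0$ and $\kappa/\epsilon\le d^{1/10}$. Then there is a codebook $\mathcal C$ such that, for every learner that knows $\mathcal C$ and uses
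$$
n\le\exp\Big(c\,\frac{\kappa+\log d}\epsilon\Big)
$$
samples, some $\mu\in\mathcal M_\kappa$ satisfies
$$
p^*_\mu(\mathcal C)\le0.01,\qquad \mathbb E\,p_\mu\big(\hat g,\sqrt{1+\epsilon}\;\mathcal C\big)\ge0.99 .
$$
The learner may be randomized and may output any decoder $\hat g$.

*Proof outline.* We perturb the Gaussian log-density by a random function that decorrelates over angles of order $k^{-1/2}$. With few samples the perturbation is invisible, so the learner is limited by the Gaussian capacity. We then use a random code of power of order $1/k$. At this low power, competing codewords are still far enough apart for the ML decoder to exploit the perturbation, and its relative gain in SNR is of order $\epsilon$.

## VI. Summary and Future Research

For log-concave noise of bounded curvature, the power penalty for learning a decoder is $\kappa/\log n$, up to polylogarithmic factors, in the worst case over codebooks.

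The polylogarithmic gap in (1) remains open. For fixed $\kappa$ and $\epsilon$, the lower bound is polynomial in $d$ and the upper bound is quasi-polynomial. Since smoothed scores already cost $d^{\Theta(\log d)}$ samples [4], a polynomial bound would probably have to avoid estimating the dithered density. It would also be of interest to compute and evaluate the metric $U$ efficiently, and to treat the unknown non-linear channel of [1] together with non-Gaussian noise.

## Appendix A. Proof for Section III

*Proof of Theorem 2.* Given $Z_t$, the vector $Z$ has a potential with Hessian at most $(\beta+1/t)I$. By the Cramér–Rao inequality, its covariance is at least $(\beta+1/t)^{-1}I$. Hence (2) gives
$$
0\preceq\nabla^2V_t\preceq\beta_tI,\qquad\beta_t\triangleq\frac\beta{1+\beta t}.
$$
The gradient of a convex function with this bound is co-coercive:
$$
\langle\nabla V_t(z)-\nabla V_t(z'),z-z'\rangle\ge\beta_t^{-1}|\nabla V_t(z)-\nabla V_t(z')|^2.\tag{4}
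$$

Let $\lambda=\sqrt{1+\beta t}$, so that $\dot\lambda/\lambda=\beta_t/2$. Put $a_j=\mu_t(y-\lambda x_j)$ and $u_j=\nabla V_t(y-\lambda x_j)$. The heat equation gives
$$
\nabla a_j=-a_ju_j,\qquad\partial_ta_j=-\operatorname{div}\big[a_j(\tfrac12u_j+\dot\lambda x_j)\big].
$$
For $p>2$, let $\Phi(a)=(\sum_ja_j^p)^{1/p}$ and $F(t)=\int\Phi(a)\,dy$. Put $B_{jk}=a_ja_k\,\partial_{jk}\Phi(a)$. Integration by parts gives, for $t>0$,
$$
F'(t)=-\int\sum_{j,k}B_{jk}\,\langle u_k,\tfrac12u_j+\dot\lambda x_j\rangle\,dy .
$$
This step is justified because $|\partial_j\Phi|\le1$, $|B_{jk}|\le p\Phi$, the $a_j$ decay exponentially, and the $u_j$ are Lipschitz.

The matrix $B$ is symmetric. Its rows sum to zero, since $\Phi$ is homogeneous of degree one. For $j\ne k$,
$$
w_{jk}\triangleq-B_{jk}=(p-1)\,a_j^pa_k^p\,\Phi^{1-2p}\ge0 .
$$
Therefore
$$
F'(t)=\int\sum_{j<k}w_{jk}\Big[\frac{\dot\lambda}\lambda\langle u_j-u_k,\lambda x_k-\lambda x_j\rangle-\frac12|u_j-u_k|^2\Big]dy .
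$$
Each bracket is nonnegative by (4), applied with $z=y-\lambda x_j$ and $z'=y-\lambda x_k$.

The functions $a_j$ are continuous in $L^1$ at $t=0$, so $F(s)\ge F(0)$. Finally, $\max_ja_j\le\Phi(a)\le m^{1/p}\max_ja_j$. Letting $p\to\infty$ proves the theorem. ∎

## Appendix B. Proofs for Section IV

### A. Covering the Smoothed Laws

Let $\mathcal P$ be the set of isotropic log-concave laws on $\mathbb R^d$. We use two known facts.

**(F1)** If $Z\sim\nu\in\mathcal P$ and $u\ge C\log^2d$, then $\mathbb P\big[\|\mathrm{Cov}(Z\mid Z_u)\|_{\rm op}\ge2\big]\le e^{-u/C}$. This is [14, Lemma 5.2] combined with [15]. It is stated in this form, with $t=1/u$, in [16, Eq. (3.2)].

**(F2)** The Poincaré constant of a log-concave law is at most $C$ times the trace of its covariance [17].

**Lemma 7.** For log-concave $\mu$, $t>0$ and $j\ge1$, we have $\sup_y|\nabla^{j+1}V_t(y)|\le\sqrt d\;j!\;t^{-(j+1)/2}$.

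*Proof.* The case $j=1$ follows from (2). Let $\pi$ be the law of $Z$ given $Z_t=y$. Its potential has Hessian at least $I/t$, so its Poincaré constant is at most $t$. For a symmetric $j$-tensor $B$, define
$$
P_B(z)=\Big\langle B,\ \nabla_\theta^j\,\frac{e^{\langle\theta,z\rangle}}{\mathbb E_\pi e^{\langle\theta,Z\rangle}}\Big|_{\theta=0}\Big\rangle .
$$
For $j\ge1$, we have $\mathbb E_\pi P_B=0$ and $\partial_iP_B=jP_{B_i}$, where $B_i$ is the $i$th slice of $B$. Repeated use of the Poincaré inequality gives $\|P_B\|_\pi\le j!\,t^{j/2}|B|$.

Moving $y$ by $v$ tilts $\pi$ by $\theta=v/t$. Hence
$$
\big\langle B,\nabla_y^j\,\mathbb E[Z^{(i)}\mid Z_t=y]\big\rangle=t^{-j}\,\mathrm{Cov}_\pi(Z^{(i)},P_B)\le j!\,t^{(1-j)/2}|B|
$$
for each coordinate $Z^{(i)}$. Summing squares over $i$ and using (2) proves the case $j\ge2$. ∎

The next lemma shows that a smoothed log-concave law satisfies a strong Poincaré inequality, once a limited number of linear measurements is fixed.

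**Lemma 8.** Let $\nu\in\mathcal P$, $t>0$, $k\in\mathbb N$, $L\ge C\log^2d$, $\tau=\max(t,L)$ and $T'\ge\tau$. Put
$$
\vartheta=\sqrt{10\tau/k},\qquad\rho=\sqrt{kd/T'}+\sqrt{CT'e^{-L/C}} .
$$
There is a linear map $\mathcal L$ from bounded functions to a Euclidean space of dimension at most $(d+1)^k$ with the following property. When $\mathcal L$ is applied entrywise, every bounded tensor-valued $f$ with bounded continuous gradient satisfies $|\mathcal Lf|\le\|f\|_\infty$ and
$$
\|f\|_{\nu_t}\le|\mathcal Lf|+\vartheta\|\nabla f\|_{\nu_t}+\rho\big(\|f\|_\infty+\vartheta\|\nabla f\|_\infty\big).
$$

*Proof.* Write $\nu_u=e^{-V_u}$. The flow $\dot Y_u=\frac12\nabla V_u(Y_u)$ transports $\nu_u$ along the heat equation. Let $\Psi$ be the backward flow map $Y_{T'}\mapsto Y_t$. By Grönwall's inequality,
$$
\|\nabla\Psi\|_{\rm op}^2\le\exp\Big(-\int_t^{T'}\lambda_{\min}\big(\nabla^2V_u(Y_u)\big)\,du\Big)\le1 .
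$$

Call a time $u$ *bad* if the posterior covariance at $Y_u$ has norm at least $2$. By (2), the integrand is at least $1/u-2/u^2$ at times that are not bad, and it is always nonnegative. When $Y_{T'}\sim\nu_{T'}$, fact (F1) gives
$$
\mathbb E\int_\tau^{T'}\mathbb I\{u\text{ is bad}\}\frac{du}u\le Ce^{-L/C}.
$$
By Markov's inequality, $T'\|\nabla\Psi\|^2_{\rm op}\le10\tau$ except with probability $Ce^{-L/C}$.

Put $f_z(G)=f(\Psi(z+\sqrt{T'}G))$. Let $\Pi$ be the orthogonal projection in $L^2(\varphi_1)$ onto polynomials of degree less than $k$, and set $\mathcal Lf=\Pi f_0$. For $Z\sim\nu$, the $L^2$ norm of $f_Z(G)$ equals $\|f\|_{\nu_t}$. Decompose
$$
f_Z=\Pi f_0+\Pi(f_Z-f_0)+(f_Z-\Pi f_Z).
$$

The Hermite expansion gives $\|\Pi\,\partial_vh\|_{\varphi_1}\le\sqrt k\,|v|\,\|h\|_{\varphi_1}$. Integrating this along the segment from $0$ to $Z$ bounds the norm of the second term by $\sqrt{kd/T'}\,\|f\|_\infty$.

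The same expansion gives $\|h-\Pi h\|_{\varphi_1}\le\|\nabla h\|_{\varphi_1}/\sqrt k$. With the two bounds on $\nabla\Psi$, the third term has norm at most $\vartheta\|\nabla f\|_{\nu_t}+\sqrt{CT'e^{-L/C}/k}\,\|\nabla f\|_\infty$. Since $k^{-1/2}\le\vartheta$, the lemma follows. ∎

For the rest of this subsection, fix $s\in(0,1]$ and $\xi\in(0,\frac12]$, and put $M=d/(s\xi)$ and $\ell=\log M$. The potentials of $\mu_t$ and $\mu'_t$ are $V_t$ and $V'_t$.

**Lemma 9.** Let $a\ge1$, $t\in[s,M^a]$ and $\nu\in\mathcal P$. Then $\mathcal P$ can be split into at most $\exp\exp(C_a\ell^5/s)$ parts so that $\|\nabla V_t-\nabla V_t'\|_{\nu_t}\le M^{-a}$ whenever $\mu,\mu'$ lie in the same part. Here $C_a$ depends only on $a$.

*Proof.* Apply Lemma 8 with
$$
J=\lceil C_1\ell\rceil,\qquad L=C_3\ell^2,\qquad k=\lceil40J^2L/s\rceil,\qquad T'=kM^{C_2},
$$
where $C_1,C_2,C_3$ are chosen large, in this order, depending on $a$. Then $\sqrt s/(3J)\le\vartheta\le\sqrt t/(2J)$. By Lemma 7,
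$$
\vartheta^j\|\nabla^{j+1}V_t\|_\infty\le M2^{-j},\qquad1\le j\le J.\tag{5}
$$

Associate with $\mu\in\mathcal P$ the vector
$$
\sigma(\mu)=\Big(\mathbb E_{\nu_t}\nabla V_t,\ \big(\vartheta^j\mathcal L\nabla^{j+1}V_t\big)_{1\le j<J}\Big).
$$
Its dimension is at most $Jd^J(d+1)^k\le\exp(C_a\ell^5/s)$. Its norm is at most $3M$. Indeed, (5) controls all blocks but the first, and $|\mathbb E_{\nu_t}\nabla V_t|\le\mathsf W_2(\mu_t,\nu_t)/t\le2\sqrt d/s$.

Let $u=\nabla V_t-\nabla V'_t$ and $\delta=|\sigma(\mu)-\sigma(\mu')|$. Apply Lemma 8 successively to $\vartheta^j\nabla^ju$ for $j=1,\dots,J-1$, and use (5):
$$
\vartheta\|\nabla u\|_{\nu_t}\le J\delta+2M2^{-J}+4M\rho .
$$
By (F2),
$$
\|u\|_{\nu_t}\le\delta+\sqrt{Cd(1+t)}\,\frac{3J}{\sqrt s}\big(J\delta+2M2^{-J}+4M\rho\big).
$$
Here $\rho=\sqrt{dM^{-C_2}}+\sqrt{CkM^{C_2}e^{-C_3\ell^2/C}}$. The choice of constants makes the terms without $\delta$ at most $M^{-a}/2$ in total. It remains to split the ball of radius $3M$ into sets whose diameter is a sufficiently large power of $1/M$. ∎

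Lemma 9 measures the error under a fixed reference law. The next lemma updates the reference as the smoothing is removed.

**Lemma 10.** The set $\mathcal P$ can be split into at most $\exp\exp(C\ell^5/s)$ cells so that $\mathsf W_2(\mu_s,\mu'_s)\le\xi$ within each cell.

*Proof.* We choose $T$, then $1/\zeta$ and $1/h$, of the order of large absolute powers of $M$. We require that $\zeta\le T^{-3/2}$, that $h\le s$, and that $(T-s)/h$ is an integer.

*Step 1 – the initial partition.* Split $\mathcal P$ so that all mixed moments of orders three and four agree within $\zeta$ in each cell. These moments are bounded by $C$, so $(C/\zeta)^{2d^4}$ cells suffice. Expand $\varphi_T(y-z)$ in $z$ to order four. The absolute value of the remainder, integrated against $|y|^2\,dy$, is at most $C|z|^5T^{-5/2}(Td+|z|^2)$. By [18, Thm. 6.15], two laws in the same cell satisfy
$$
\mathsf W_2^2(\mu_T,\mu_T')\le2\int|y|^2\,|\mu_T-\mu'_T|\,dy\le Cd^5(\zeta+T^{-3/2})\le Cd^5T^{-3/2}.
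$$

*Step 2 – one backward step.* Let $s\le t-h\le u\le t$, and let $Y_u\sim\mu_u$ follow the flow used in Lemma 8, now for $\mu$. By (2), $\|\nabla V_u\|_{\mu_u}\le\sqrt{d/s}$, so $\|Y_u-Y_t\|_{L^2}\le\frac h2\sqrt{d/s}$. Moreover, $\nabla V_t(Z_t)=\mathbb E[\nabla V_u(Z_u)\mid Z_t]$ when $Z_t-Z_u$ is an independent Gaussian increment. Hence $\|\nabla V_t-\nabla V_u\|_{\mu_t}\le\sqrt{hd}/s$. Integrating the flow gives
$$
\big\|Y_{t-h}-\big(Y_t-\tfrac h2\nabla V_t(Y_t)\big)\big\|_{L^2}\le h^{3/2}\sqrt d/s .
$$
The map $y\mapsto y-\frac h2\nabla V_t(y)$ is $1$-Lipschitz by (2). Consequently,
$$
\mathsf W_2(\mu_{t-h},\mu'_{t-h})\le\mathsf W_2(\mu_t,\mu'_t)+\tfrac h2\|\nabla V_t-\nabla V'_t\|_{\mu'_t}+2h^{3/2}\sqrt d/s.\tag{6}
$$

*Step 3 – refinement.* Suppose that every current cell has $\mathsf W_2$-diameter at most $r_t$ at time $t$. Pick a law $\nu$ in each cell, and refine that cell by Lemma 9 to accuracy $\zeta$. By (2), $\nabla V_t-\nabla V_t'$ is $(1/t)$-Lipschitz. Within a new cell, its $L^2(\mu'_t)$ norm is therefore at most $\zeta+r_t/t$. By (6), we may take
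$$
r_{t-h}=\big(1+\tfrac h{2t}\big)r_t+\tfrac12h\zeta+2h^{3/2}\sqrt d/s .
$$
The product of the factors $1+h/(2t)$ over all steps is at most $\sqrt{T/s}$. Thus
$$
r_s\le\sqrt{T/s}\,\big(Cd^{5/2}T^{-3/4}+T\zeta+2T\sqrt{hd}/s\big)\le\xi
$$
by the choice of $T,\zeta,h$. There are at most $M^C$ refinement steps, which gives the stated number of cells. ∎

### B. Proof of Proposition 5

Let $\xi=c\eta\sqrt s$. From half of the samples, compute the empirical mean $\hat b$ and covariance $\hat\Sigma$. For a fresh $Z$, put $Z'=\hat\Sigma^{-1/2}(Z-\hat b)$.

Marginals of isotropic log-concave laws have bounded fourth moments. By Chebyshev's inequality, with probability at least $1-\eta/2$, the mean and covariance of $Z'$ are within $\xi/4$ of $0$ and $I$ in Euclidean norm. On this event, $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$, and the law of $Z'$ is within $\mathsf W_2$-distance $\xi$ of a member of $\mathcal P$.

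Apply Lemma 10 with $s/2$ in place of $s$, and pick one representative from each cell. For some representative $\nu$, the law of $Z'+\sqrt{s/2}\,W$ is within $\mathsf W_2$-distance $2\xi$ of $\nu_{s/2}$. Since $\mathrm{TV}(\alpha*\varphi_t,\alpha'*\varphi_t)\le\mathsf W_2(\alpha,\alpha')/\sqrt{2\pi t}$, the law of $Z'+\sqrt sW$ is within total variation $\eta/6$ of $\nu_s$.

Transform the remaining samples in the same way and add Gaussian noise of variance $s$. Then apply the minimum distance estimate [19, Ch. 6] to the candidates $\nu_s$. Given $\mathsf N$ candidates and $C\eta^{-2}\log(\mathsf N/\eta)$ samples, with probability at least $1-\eta/2$ its total variation error is at most three times that of the best candidate, plus $\eta/2$. The assumed $n$ suffices by Lemma 10. Mapping the selected density back by the affine map gives $q$. ∎

### C. Proof of Theorem 3

Apply Proposition 5 with $s=\epsilon/(2\kappa)$ and with $\eta/2$ in place of $\eta$. Set $U=-\log q$ and $\Omega=s\hat\Sigma$. Then (3) is the ML decoder for $q$, applied to a channel whose noise law is $\mu*\mathcal N(0,\Omega)$. Using the total variation bound twice gives, for every codebook $\mathcal C'$,
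$$
p_\mu(\hat g,\mathcal C')\le p^*_q(\mathcal C')+\eta/2\le p^*_{\mu*\mathcal N(0,\Omega)}(\mathcal C')+\eta.\tag{7}
$$
In coordinates where $\hat\Sigma=I$, we have $\nabla^2V\preceq2\kappa I$. Theorem 2 with $\beta=2\kappa$ and $\mathcal C'=\sqrt{1+\epsilon}\,\mathcal C$ completes the proof. ∎

### D. Proof of Theorem 4

We use two further facts.

**(F3)** If $Z\sim e^{-V}$ is log-concave with differential entropy $h(Z)$, then $\mathrm{Var}\,V(Z)\le Cd$. Also, $\mathbb P[|V(Z)-h(Z)|>\epsilon d]\le Ce^{-c\epsilon^2d}$ for $\epsilon\le1$ [20].

**(F4)** If $Z$ is isotropic and log-concave, and $\|\cdot\|_{\mathcal K}$ is the gauge of a convex body with the origin in its interior, then $\mathbb E\|W\|_{\mathcal K}\le C\log d\cdot\mathbb E\|Z\|_{\mathcal K}$ [21].

Use the same learner with $s=c\epsilon^2/\log^3\frac d{\epsilon\eta}$. Work in coordinates where $\hat\Sigma=I$. Translating the noise does not change ML error probabilities, so we may assume $\mathbb EZ=0$ when bounding the right side of (7).

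Let $h=h(Z)$ and $\mathcal K=\{V\le h+\epsilon d\}$. Jensen's inequality gives $V(0)\le h$. By convexity,
$$
\|z\|_{\mathcal K}\le1+\frac{(V(z)-h)_+}{\epsilon d},
$$
so $\mathbb E\|Z\|_{\mathcal K}\le2$ by (F3). Since $\Sigma\succeq I/2$, fact (F4) gives $\mathbb E\|W\|_{\mathcal K}\le C\log d$. The Lipschitz constant of the gauge is at most $\sqrt{2\pi}\,\mathbb E\|W\|_{\mathcal K}$. By Gaussian concentration, $\sqrt sW\in\frac\epsilon3\mathcal K$ with probability at least $1-\eta$.

Put $\tilde Z=(Z+\sqrt sW)/\sqrt{1+\epsilon}$. Since $\sqrt{1+\epsilon}\ge1+\epsilon/3$, we have $\tilde Z\in\mathcal K$ with probability at least $1-2\eta$. The vector $\tilde Z$ is log-concave, and its entropy is at least $h-\epsilon d/2$. By (F3), outside a set of $\tilde Z$-probability $3\eta$, its density at $z$ is at most
$$
e^{-h+3\epsilon d/2}\le e^{5\epsilon d/2}\mu(z).
$$
The ML decoder for $\mu$ and $\mathcal C$ therefore has error probability at most $e^{3\epsilon d}p^*_\mu(\mathcal C)+3\eta$ under the noise $\tilde Z$. After rescaling, this bounds $p^*_{\mu_s}(\sqrt{1+\epsilon}\,\mathcal C)$. Apply (7), and replace $\eta$ by $\eta/4$. ∎

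## Appendix C. Proof for Section V

Throughout this appendix, $d\to\infty$, and all $o(1)$ terms are uniform in the other parameters. The cosine of the angle between $z$ and $z'$ is $R(z,z')$, and $P_z$ is the projection onto $z^\perp$.

### A. A General Criterion

Let $f$ be a random $C^1$ function of the direction $z/|z|$, such that $\mathbb Ee^{-f(z)}$ does not depend on $z$. Put
$$
L(z)=\frac{e^{-f(z)}}{\mathbb Ee^{-f(z)}},\qquad N=\int L\varphi_1,\qquad\mu_f=\frac{L\varphi_1}N .
$$
The *planted law* $\mathbb P_1$ of $(f,Z)$ has density $L(Z)$ relative to the law under which $Z$ is standard Gaussian and independent of $f$. Under $\mathbb P_1$, the vector $Z$ is still standard Gaussian. We assume the following, for a parameter $k$ and an absolute constant $C_0$.

**(H1)** There is a function $K\ge0$ such that $\mathbb E\prod_iL(z_i)\le\exp\big(\sum_{i<j}K(R(z_i,z_j))\big)$ for all finite families $(z_i)$.

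**(H2)** For some $\Delta\in[d/(C_0k^2),\,C_0d/k]$, we have $K(R)\le C_0\Delta e^{-k(1-|R|)/8}$. Under $\mathbb P_1$, $\log L(Z)$ has mean $\Delta$ and variance at most $C_0\Delta$.

**(H3)** We have $\mathbb E_1|\nabla f(Z)|^4\le d^{C_0}$. There is a random subset $\mathcal G$ of the shell $\{\sqrt d/2\le|z|\le2\sqrt d\}$ with $\mathbb P_1[Z\notin\mathcal G]\le\exp(-d^{1/6})$, on which $|\nabla f|\le d$. For some $\Lambda\le d$, the function $F=f+|z|^2/4$ satisfies
$$
F(y)-F(x)-\langle\nabla F(x),y-x\rangle\ge\frac{|\nabla F(x)-\nabla F(y)|^2}{2\Lambda},\qquad x,y\in\mathcal G.\tag{8}
$$

Let $\omega=\mathbb E[K(R)e^{K(R)}]$, where $R$ is the cosine between two independent standard Gaussian vectors.

**Lemma 11.** There are $k_0,c>0$, depending only on $C_0$, with the following property. Assume (H1)–(H3) with $k_0\le k\le d^{1/10}$. If
$$
\kappa\ge2\Lambda+1,\qquad\epsilon\le ck\Delta/d,\qquad1\le n\le\exp(d^{1/8}),\qquad n^2\omega=o(1),
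$$
then the conclusion of Theorem 6 holds for learners that use $n$ samples.

*Proof.* We have $\mathbb EN=1$, and $\mathrm{Var}\,N\le\omega$ by (H1).

*Step 1 – $\mu_f$ is close to $\mathcal M_\kappa$.* By [22, Thm. 2.4], condition (8) implies that some convex function $\tilde F$ on $\mathbb R^d$, with $\Lambda$-Lipschitz gradient, has the same values and gradients as $F$ on $\mathcal G$. If $\mathcal G$ is empty, take $\tilde F=0$. Let $\tilde\mu\propto\exp(-|z|^2/4-\tilde F)$. Its covariance is at most $2I$ by the Brascamp–Lieb inequality, so $\tilde\mu\in\mathcal M_{2\Lambda+1}$.

The logarithmic Sobolev inequality for $\tilde\mu$ gives
$$
\mathrm{KL}(\mu_f\|\tilde\mu)\le\int|\nabla F-\nabla\tilde F|^2d\mu_f\le\frac1N\int_{\mathcal G^c}\big(|\nabla f|+Cd(|z|+\sqrt d)\big)^2L\varphi_1 .
$$
By (H3) and Cauchy–Schwarz, the last integral has expectation at most $d^{C}\exp(-d^{1/6}/2)$. By the inequalities of Markov and Pinsker, $\mathrm{TV}(\mu_f,\tilde\mu)\le\exp(-d^{1/7})$ with probability $1-o(1)$.

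*Step 2 – the samples look Gaussian.* Draw $f$, and then draw $Z_0,\dots,Z_n$ i.i.d. from $\mu_f$. Let
$$
\mathcal E=\{N\ge1-1/(2n)\},\qquad\Xi=\sum_{i<j}K(R(Z_i,Z_j)).
$$
Chebyshev's inequality gives $\mathbb P[\mathcal E^c]\le4n^2\omega$, and (H1) gives $\mathbb E[\mathbb I_{\mathcal E}\,\Xi]\le Cn^2\omega$. On $\mathcal E$, we have $N^{-(n+1)}\le4$. By (H1), the law of $(Z_i)$ restricted to $\mathcal E$ then has density at most $4e^{\Xi}$ relative to i.i.d. standard Gaussians.

Consequently, an event that has probability $o(1)$ for i.i.d. Gaussian $Z_i$ also has probability $o(1)$ here. The event may involve additional independent randomness.

*Step 3 – a codebook that ML decodes.* By (H2), there is a constant $C_1\ge1$ such that $K(R)\le\Delta/5$ whenever $|R|\le1-C_1/k$. Set
$$
P=400C_1/k,\qquad I_0=\tfrac d2\log(1+P),\qquad m=\lceil e^{I_0+\Delta/2}\rceil .
$$
For large $k_0$, we have $P\le1/16$ and $m\le e^{d/2}$. Draw $m$ codewords independently from $\mathcal N(0,PI)$ conditioned on $|X|^2\le Pd$. This law has density at most $2\varphi_P$. Decode to the unique codeword $x$ for which
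$$
S(x,Y)\triangleq\log\frac{\varphi_1(Y-x)}{\varphi_{1+P}(Y)}+\log L(Y-x)\ge I_0+0.9\Delta .
$$

Since $\mathbb E|N-1|=o(1)$, we may analyze this decoder under $\mathbb P_1$. For the transmitted codeword $X$, the first term of $S$ is $I_0+O(\sqrt d)$ in probability, and the second is $\Delta+O(\sqrt\Delta)$. As $\Delta\ge d^{0.8}/C_0$, this codeword passes with probability $1-o(1)$.

Consider another codeword $X'$, and assume $|Z|\le\frac32\sqrt d$, so that $|Y-X'|\le2\sqrt d$. If $|R(Z,Y-X')|>1-C_1/k$, then $|P_Z(X-X')|^2\le8C_1d/k$. Bounding the Gaussian density by its maximum shows that this has probability at most
$$
2\Big(\frac{8eC_1d}{kP(d-1)}\Big)^{(d-1)/2}\le e^{-d}.
$$
Otherwise, (H1) gives $\mathbb E_1[L(Y-X')\mid X,X',Z]\le e^{\Delta/5}$. Also, $\mathbb E_{X'}\varphi_1(y-X')\le2\varphi_{1+P}(y)$. By Markov's inequality, $X'$ falls in this case and passes with probability at most $2e^{-I_0-0.7\Delta}$.

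A union bound over the codewords gives a total error probability of $o(1)$. We can therefore fix a codebook $\mathcal C$ with $\mathbb E_f\,p^*_{\mu_f}(\mathcal C)=o(1)$.

*Step 4 – every learner fails.* Let $P'=(1+\epsilon)P$. Suppose first that the test noise $Z_0$ and the training samples are i.i.d. standard Gaussian. Then the learned decoder is independent of $Z_0$.

For every codeword $x$ of $\sqrt{1+\epsilon}\,\mathcal C$, the variable $\imath=\log[\varphi_1(Z_0)/\varphi_{1+P'}(x+Z_0)]$ has variance $O(d)$. For small $c$, its mean is at most
$$
\tfrac d2\log(1+P')\le I_0+\tfrac12\epsilon Pd\le I_0+\Delta/8 .
$$
Since decoding regions are disjoint, the probability of correct decoding is at most
$$
\mathbb P[\imath>\log m-\Delta/8]+e^{-\Delta/8}=o(1).
$$
By Step 2, it is also $o(1)$ under $\mu_f$, on average over $f$.

By Markov's inequality, some realization of $f$ satisfies the conclusion of Step 1, has ML error probability $o(1)$, and gives the learner a success probability of $o(1)$. Replacing $\mu_f$ by $\tilde\mu$ changes these probabilities by at most $(n+1)\exp(-d^{1/7})=o(1)$. ∎

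### B. Random Soft Half-Spaces

Let $1\le a\le k$ and $C\log d\le k\le d^{1/10}$. Put
$$
t=\sqrt k,\qquad\psi(u)=\tfrac a2(u-t)_+^2,\qquad A=c_1d/a,\qquad\hat z=\sqrt d\,z/|z|,
$$
where $c_1$ is a small absolute constant. Let $\Theta$ be a Poisson process with intensity $\iota\cdot\mathcal N(0,I/d)$, where $\iota=A/Q(t)$. Define
$$
H(z)=\sum_{\theta\in\Theta}\psi(\langle\theta,z\rangle),\qquad f(z)=H(\hat z).
$$

Call $\theta$ *active* at $z$ if $u=\langle\theta,\hat z\rangle$ exceeds $t$. The number of active points is Poisson with mean $A$. Their overshoots $\upsilon=t(u-t)$ are stochastically dominated by a standard exponential variable, and lie in $[1,2]$ with probability at least $c$. In these terms, $\psi(u)=a\upsilon^2/(2k)$.

*Verification of (H1).* Put $b=1-e^{-\psi}$ and $b_i=b(\langle\theta,\hat z_i\rangle)$. The Laplace functional of the Poisson process gives
$$
\mathbb E\prod_iL(z_i)=\exp\Big(\iota\,\mathbb E_\theta\Big[\prod_i(1-b_i)-1+\sum_ib_i\Big]\Big).
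$$
By Bonferroni's inequality, (H1) holds with $K(R)=\iota\,\mathbb E[b(u)b(u')]$, where $u,u'$ are standard normal with correlation $R$.

*Verification of (H2).* Under $\mathbb P_1$, given $Z=z$, the process $\Theta$ is thinned with retention probability $e^{-\psi(\langle\theta,\hat z\rangle)}$. Thus $\log L(Z)$ has mean
$$
\Delta=\iota\,\mathbb E[1-e^{-\psi}-\psi e^{-\psi}]\asymp Aa^2/k^2\asymp da/k^2,
$$
and variance $\iota\,\mathbb E[\psi^2e^{-\psi}]\le C\Delta$.

Next, $\iota\,\mathbb Eb(u)^4\le CA(a/k)^4$, and
$$
\mathbb P[u>t,u'>t]\le Q\big(t\sqrt{2/(1+R)}\big)\le Q(t)e^{-k(1-R)/4}.
$$
By Cauchy–Schwarz, $K(R)\le C\Delta e^{-k(1-R)/8}$, which proves (H2). Independent Gaussian vectors have $R>\frac12$ with probability at most $e^{-d/8}$, and $K\le Cd/k$ always. Hence $\omega\le e^{-k/20}$.

*Verification of (H3).* Let $\mathcal G$ consist of the points $z$ of the shell at which
$$
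\sum_{\theta\text{ active}}(\upsilon_\theta+\upsilon_\theta^2)\le10A,\qquad\Big\|\sum_{\theta\text{ active}}P_z\theta\theta^TP_z\Big\|_{\rm op}\le9.\tag{9}
$$
Both conditions survive thinning, so we may check them for the original process.

There are at most $2A\le d$ active points, except with probability $e^{-cA}$. The first condition then follows by truncating the overshoots at $d^{1/5}$ and applying Bernstein's inequality. The second is the standard norm bound for a Gaussian matrix. Altogether, $\mathbb P_1[Z\notin\mathcal G]\le\exp(-d^{1/6})$. The fourth moment bound holds because $\nabla f(Z)$ is a sum over the active points, whose number and terms have polynomially bounded moments.

For $x\in\mathcal G$, let $w_x=\nabla H(\hat x)$ and $\rho_x=\langle w_x,\hat x\rangle/d$. By (9) and $a\le k$, we have $0\le\rho_x\le10c_1$ and $|P_xw_x|\le3\sqrt{10c_1d}$. Choose $c_1$ so that $|w_x|\le\sqrt d/48$. Note that $\nabla f(x)=(\sqrt d/|x|)P_xw_x$.

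Now let $x,y\in\mathcal G$, so that $|\hat x-\hat y|\le2|x-y|$. Put $\alpha_\theta=\psi'(\langle\theta,\hat x\rangle)-\psi'(\langle\theta,\hat y\rangle)$ and $D=\sum_\theta\alpha_\theta^2$. Since $\psi$ is convex with $a$-Lipschitz derivative,
$$
f(y)-f(x)\ge\langle w_x,\hat y-\hat x\rangle+\frac D{2a}=\langle P_xw_x,\hat y\rangle-\frac{\rho_x}2|\hat x-\hat y|^2+\frac D{2a}.
$$
Also, $\langle\nabla f(x),y-x\rangle=(|y|/|x|)\langle P_xw_x,\hat y\rangle$, and this differs from $\langle P_xw_x,\hat y\rangle$ by at most $|x-y|^2/12$. Therefore
$$
F(y)-F(x)-\langle\nabla F(x),y-x\rangle\ge\frac D{2a}+\frac{|x-y|^2}8.\tag{10}
$$

To compare the gradients, write
$$
P_x(w_x-w_y)=\sum_{\text{active at }x}\alpha_\theta P_x\theta\;+\;P_x\sum_{\text{active only at }y}\alpha_\theta P_y\theta\;+\;r\,P_x\hat y .
$$
Here $-r$ is a partial sum of the nonnegative terms that make up $\rho_y$, so $|r|\le1$. By (9), the right side has norm at most $6\sqrt D+2|x-y|$. Both $\|P_x-P_y\|_{\rm op}$ and $\big|\sqrt d/|x|-\sqrt d/|y|\big|$ are at most $C|x-y|/\sqrt d$. Hence
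$$
|\nabla F(x)-\nabla F(y)|\le C\big(\sqrt D+|x-y|\big).
$$
Together with (10), this proves (8) with $\Lambda=Ca$.

Lemma 11 thus applies whenever
$$
\kappa\ge Ca,\qquad\epsilon\le ca/k,\qquad n\le e^{k/100}.\tag{11}
$$

### C. A Random Tensor Field

Let $k$ be even, with $k_0\le k\le d^{1/10}$. Let $\gamma=c_2/k$ for a small absolute constant $c_2$. For a standard Gaussian tensor $\mathsf G$ of order $k$, put
$$
f(z)=\gamma\sqrt d\,\langle\mathsf G,(z/|z|)^{\otimes k}\rangle .
$$
Gaussian integration gives (H1) and (H2), with $K(R)=\gamma^2dR^k$ and $\Delta=\gamma^2d/2$. For large $k_0$,
$$
\omega\le\gamma^2d\,(\mathbb ER^{2k})^{1/2}\big(\mathbb Ee^{2\gamma^2dR^2}\big)^{1/2}\le Cd(2k/d)^{k/2}\le d^{-k/3}.
$$

*Verification of (H3).* The gradient $\nabla f(z)$ is Gaussian and independent of $f(z)$, with covariance $(\gamma^2kd/|z|^2)P_z$. This gives the fourth moment bound.

Let $\chi$ be a fixed smooth function that vanishes on $[0,\frac14]$ and equals one on $[\frac13,\infty)$. Put $\bar f=\chi(|z|/\sqrt d)f$ and
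$$
E_z(v)=\bar f(z+v)-\bar f(z)-\langle\nabla\bar f(z),v\rangle .
$$
Let $\mathcal G$ consist of the points of the shell at which $|\nabla f(z)|\le d$ and $|E_z(v)|\le|v|^2/8$ for all $v$.

The map $z\mapsto\chi(|z|/\sqrt d)(z/|z|)^{\otimes k}$ has second directional derivatives at most $Ck/d$, and first and third directional derivatives at most $C$. Fix $z$ in the shell. On the ball $|v|\le r$, the Gaussian increments $E_z(v)-E_z(v')$ therefore have standard deviation at most $Cc_2r|v-v'|/\sqrt d$. The Sudakov–Fernique inequality and Gaussian concentration give
$$
\sup_{|v|\le r}|E_z(v)|\le Cc_2r^2
$$
except with probability $e^{-2d}$. Apply this to the $O(k\log d)$ dyadic radii that cover $[d^{-k},d^k]$.

Except with probability $e^{-2d}$, we also have $|\mathsf G|\le2d^{k/2}$. The first and third directional derivatives of $\bar f$ are then at most $d^{k-1}$. This extends the bound on $E_z(v)/|v|^2$ to all smaller and larger radii, with an additive error of $O(1/d)$. For small $c_2$, we conclude that $\mathbb P[z\notin\mathcal G]\le e^{-d}$. Since $\mathbb EL(z)^2=e^{\gamma^2d}$, Cauchy–Schwarz gives $\mathbb P_1[Z\notin\mathcal G]\le e^{-cd}$.

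For $x,y\in\mathcal G$, the left side of (8) is at least $|x-y|^2/8$. Moreover,
$$
\langle\nabla f(y)-\nabla f(x),v\rangle=E_x(y-x+v)-E_y(v)-E_x(y-x).
$$
Taking $|v|=|x-y|$ gives $|\nabla f(x)-\nabla f(y)|\le|x-y|$. So (8) holds with an absolute constant $\Lambda$.

Lemma 11 thus applies whenever
$$
\kappa\ge C,\qquad\epsilon\le c/k,\qquad n\le d^{k/15}.\tag{12}
$$

### D. Proof of Theorem 6

If $\kappa>\log d$, use (11) with $a=\kappa/C$ and $k=ca/\epsilon$. If $\kappa\le\log d$, use (12) with the largest even $k\le c/\epsilon$. For large $\kappa_0$ and small $\epsilon_0$, the restrictions on $a$ and $k$ hold in both cases. The permitted sample size is at least $\exp(c\max(\kappa,\log d)/\epsilon)$, which proves the theorem. ∎
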